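# A polynomial contraction principle for Σ-SVM under dominated low-order moments

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $g$ have degree $k$ and second moment at most one under a finite product distribution or a Gaussian distribution $\mu$. We prove that every 1-Lipschitz function of $g$ is within $\varepsilon$, in mean, of a function of degree $K=O(k\Lambda\varepsilon^{-2}\log^3(2k\Lambda/\varepsilon))$. This holds simultaneously under all distributions whose degree-$K$ moment matrix is at most $\Lambda$ times that of $\mu$. Consequently, $\tilde O(k/\varepsilon^2)$-wise independence determines the law of $g$ to Wasserstein distance $\varepsilon$, which is optimal up to logarithms. Under the same moment condition, a linear program yields a classifier that competes with the best margin error in the polynomial-kernel Σ-SVM class, for arbitrary labels.

## 1 Introduction

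Relative margin methods control a classifier $g(\mathbf x)=\mathbf w^\top\Phi(\mathbf x)$ through the spread of its values. The relative margin machine (RMM) bounds the largest value of $g^2$, and Σ-SVM bounds its average. Shivaswamy and Jebara [18] estimate the Rademacher complexity of both classes and pass to a bounded Lipschitz loss by the contraction principle.

That loss is not convex, and the contraction principle gives no way to minimize it. The algorithms minimize slack variables instead. With average spread $B$, an $\eta$ fraction of mislabeled points can contribute slack of order $B\sqrt\eta$, so a little noise can make the guarantee vacuous.

The difficulty disappears if Lipschitz functions of $g$ are close to a linear space of moderate dimension. For RMM this follows from approximation on an interval. For Σ-SVM it is delicate, because an average constraint permits rare large values of $g$, on which polynomials explode.

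We prove such an approximation theorem for polynomial kernels of degree $k$. It requires that the low-order moments of the inputs be dominated by those of a product distribution, under which the spread is measured. This condition can be checked on unlabeled data. The degree of the approximation is nearly linear in $k$ (Theorem 10). Corollary 11 gives the consequence for limited independence, and Theorem 15 gives the consequence for learning.

When the inputs have exactly a product distribution, noise sensitivity provides low-degree approximations [6, 12]. That argument does not apply when only low-order moments are known, as in testable learning [11, 16]. Limited independence is known to fool threshold functions of degree one [8] and two [9]. For degree $k$ and Gaussian inputs, Kane [13] requires independence of order $O_k(\varepsilon^{-4k7^k})$, and the testable learner of [19] inherits this dependence. For Lipschitz functions of polynomials on the Boolean cube, Kane and Meka [14] construct a particular generator with seed length $\tilde O(k^2/\varepsilon^2)\log m$. Our result applies to every distribution with enough independence, and it reduces this seed length to $\tilde O(k/\varepsilon^2)\log m$.

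The main new ingredients are an inequality for the product of a low-degree function and a bounded function smoothed at a complex noise rate, and a commutator estimate derived from it. Tensorization at complex rates and passage to the Gaussian limit follow Beckner [4]. Complex analysis of the noise semigroup is used in [10, 15]. Converting commutator estimates by divided differences is the method of double operator integrals [5]. Bounding an error pointwise by low-degree squares is in the spirit of Bazzi [3].

Unlike [13, 19], we need a Lipschitz function or a margin. We also leave open whether some other algorithm efficiently learns the Σ-SVM class to constant accuracy under every distribution.

## 2 The function classes

Inputs lie in $\mathcal X=A_1\times\dots\times A_m$, where each $A_i$ has at most $s$ elements. Throughout, $\mu$ is a product distribution with full support on $\mathcal X$. No constant depends on $m$, $s$ or $\mu$. Gaussian inputs are treated in Section 3.3.

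**Definition 1** $\mathcal P_k$ *is the span of the real functions on $\mathcal X$ that depend on at most $k$ coordinates. Its members have degree at most $k$.*

This space contains every classifier of a polynomial kernel of degree $k$, and $\dim\mathcal P_k\le(ms+1)^k$.

**Definition 2** *For $U\subseteq\mathcal X$ and $B>0$, let*

$$\mathcal H_{k,B}(U):=\{g\in\mathcal P_k:\ |g|\le B\text{ on }U\},\qquad \mathcal G_{k,B}(\mu):=\{g\in\mathcal P_k:\ \mathbf E_\mu g^2\le B^2\}.$$

For $B^2=2E/D$, these contain the classes $\mathcal H_{E,D}$ and $\mathcal G_{E,D}$ of [18], when the average over unlabeled points in the latter is taken under $\mu$. We need no bound on $\|\mathbf w\|$.

Let $\phi$ be 1-Lipschitz and $g\in\mathcal H_{k,B}(U)$. By Jackson's theorem, $\phi(g)$ is within $\varepsilon$ on $U$ of a function of degree $O(kB/\varepsilon)$. Approximation of this kind underlies [17]. It fails for an average constraint, already at $k=1$. The next example is a discrete form of the classical log-normal moment problem; see also [7].

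**Lemma 3** *For every $K$ there is a distribution $\nu$ on some cube $\{0,1\}^m$ such that $g(\mathbf x)=\sum_ix_i$ has $\mathbf E_\nu g^2$ bounded by an absolute constant, while*

$$\mathbf E_\nu|\max(2-g,0)-q|\ge1/48\quad\text{for all }q\in\mathcal P_K.$$

**Proof:** Take $m=2^{K+1}$ and $c_j=\prod_{l\ne j}(2^j-2^l)^{-1}$, with indices in $\{0,\dots,K+1\}$. Then $\sum_jc_jp(2^j)=0$ for every polynomial $p$ of degree at most $K$. Since $\prod_{i\ge1}(1-2^{-i})\ge1/4$, the numbers $|c_j|$ are proportional to $2^{-j(j-1)/2}$ within a factor of 16.

Draw $j$ with probability proportional to $|c_j|$, and then draw $\mathbf x$ uniformly subject to $g(\mathbf x)=2^j$. The second moment of $g$ is bounded. The average of $q$ over the points with $g=t$ is a polynomial in $t$ of degree at most $K$. Hence the error is at least $|c_0|/\sum_j|c_j|\ge1/48$. ■

Some condition on the inputs is therefore needed.

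**Definition 4** *For $\Lambda\ge1$, a distribution $\nu$ is $(K,\Lambda)$-dominated by $\mu$ if $\mathbf E_\nu q^2\le\Lambda\,\mathbf E_\mu q^2$ for all $q\in\mathcal P_K$.*

Equivalently, the second moment matrices of the degree-$K$ features satisfy $\mathbf\Sigma_\nu\preceq\Lambda\mathbf\Sigma_\mu$. Every $2K$-wise independent distribution is $(K,1)$-dominated by the product of its marginals, after letters of probability zero are discarded. Such a distribution may occupy an exponentially small part of $\mathcal X$.

## 3 Polynomial approximation

We construct an operator that truncates degree and nearly commutes with multiplication by any $g\in\mathcal P_k$. The commutator has low degree, so its size transfers from $\mu$ to $\nu$. It also bounds the approximation error at every point.

### 3.1 Preliminaries

Functions may take values in a complex Hilbert space, whose norm is written $|\cdot|$. We put $\|f\|=(\mathbf E_\mu|f|^2)^{1/2}$ and $\|f\|_\infty=\sup|f|$.

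Let $f=\sum_Sf_S$ be the orthogonal Hoeffding decomposition: $f_S$ depends only on the coordinates in $S$ and has mean zero in each of them. Put $f_j=\sum_{|S|=j}f_S$. Having degree at most $k$ means that $f_j=0$ for $j>k$. For a scalar function $u$, define

$$u(L)f:=\sum_ju(j)f_j,\qquad T_zf:=\sum_jz^jf_j .$$

Thus $T_z=\prod_i(zI+(1-z)\mathbf E_i)$, where $\mathbf E_i$ averages over coordinate $i$. For $z\in[0,1]$ we have $T_zf(\mathbf x)=\mathbf E[f(\mathbf x')\mid\mathbf x]$, where $\mathbf x'$ redraws each coordinate with probability $1-z$. For complex $z$ with $|z|<1$, set

$$\beta(z):=\frac{|1-z|^2}{1-|z|^2},\qquad\kappa(z):=1+17\beta(z).$$

We start with one coordinate. The lemma is stated for operators so that it can be iterated.

**Lemma 5** *Let $R$ be a random linear contraction from a Hilbert space $H_1$ to a Hilbert space $H_2$. Let $v$ be a square-integrable random vector in $H_1$, possibly dependent on $R$. For $|z|<1$,*

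$$\mathbf E\big|(zR+(1-z)\mathbf ER)v\big|^2\le|\mathbf Ev|^2+\kappa(z)\,\mathbf E|v-\mathbf Ev|^2 .$$

**Proof:** Here $\|\cdot\|$ denotes the root mean square. Put

$$A=\mathbf ER,\quad\bar v=\mathbf Ev,\quad e=v-\bar v,\quad W=(R-A)v,\quad\tau=1-z.$$

The quadratic form $Q(y)=\|y\|^2-\|Ry\|^2$ satisfies $0\le Q(y)\le\|y\|^2$. The vector to be bounded is $Rv-\tau W$. Since $Rv=W+Av$ and $2\operatorname{Re}\tau-|\tau|^2=1-|z|^2$,

$$\|Rv-\tau W\|^2=\|v\|^2-Q(v)-(1-|z|^2)\|W\|^2-2\operatorname{Re}\big(\tau\,\mathbf E\langle W,Av\rangle\big).\tag{1}$$

Because $R-A$ has mean zero,

$$\mathbf E\langle W,Av\rangle=\mathbf E\langle e,(R-A)^*A\bar v\rangle+\mathbf E\langle W,Ae\rangle .$$

For the first term, observe that

$$\|(R-A)^*A\bar v\|^2\le|A\bar v|^2-|A^*A\bar v|^2\le|\bar v|^2-|A\bar v|^2=Q(\bar v)+\|(R-A)\bar v\|^2 .$$

The first inequality holds because $R^*$ is a contraction with mean $A^*$. The second is the expansion of $|\bar v-A^*A\bar v|^2\ge0$. The triangle inequality gives $\sqrt{Q(\bar v)}\le\sqrt{Q(v)}+\|e\|$ and $\|(R-A)\bar v\|\le\|W\|+2\|e\|$. Therefore

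$$|\mathbf E\langle W,Av\rangle|\le\|e\|\big(\sqrt{Q(v)}+2\|W\|+3\|e\|\big).$$

Substitute this in (1) and complete the squares in $\sqrt{Q(v)}$ and $\|W\|$:

$$\|Rv-\tau W\|^2\le\|v\|^2+\big(|\tau|^2+4\beta(z)+6|\tau|\big)\|e\|^2 .$$

We have $|\tau|^2\le\beta(z)$. Also $|\tau|\ge(1-|z|^2)/2$, so $|\tau|\le2\beta(z)$. The identity $\|v\|^2=|\bar v|^2+\|e\|^2$ finishes the proof. ■

**Theorem 6** *For $g\in\mathcal P_k$, any bounded Hilbert-valued $f$ and $|z|<1$,*

$$\|g\,T_zf\|\le\kappa(z)^{k/2}\,\|g\|\,\|f\|_\infty .$$

**Proof:** Assume $\|f\|_\infty\le1$ and write $\kappa=\kappa(z)$. We show by induction on $m$ that every complex-valued $g$ satisfies

$$\|g\,T_zf\|^2\le\|g\|_\kappa^2:=\sum_S\kappa^{|S|}\|g_S\|^2 .$$

The case $m=0$ is immediate. For the induction step, let $H_1$ be the space of scalar functions of $x_2,\dots,x_m$, with norm $\|\cdot\|_\kappa$. Let $H_2$ be the space of Hilbert-valued functions of these coordinates, with norm $\|\cdot\|$. Let $R(x_1):H_1\to H_2$ be multiplication by $T_z[f(x_1,\cdot)]$, where the noise acts on $x_2,\dots,x_m$. By the induction hypothesis, $R(x_1)$ is a contraction.

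The operator $zR(x_1)+(1-z)\mathbf ER$ is multiplication by $(T_zf)(x_1,\cdot)$. Lemma 5 with $v=g(x_1,\cdot)$ now gives

$$\|g\,T_zf\|^2\le\sum_{S\not\ni1}\kappa^{|S|}\|g_S\|^2+\kappa\sum_{S\ni1}\kappa^{|S|-1}\|g_S\|^2=\|g\|_\kappa^2 .$$

For $g\in\mathcal P_k$, the right side is at most $\kappa^k\|g\|^2$. ■

For nonreal $z$, there is no dimension-free bound on $\|T_zf\|_\infty$. Theorem 6 says that a low-degree function cannot concentrate on the points where $T_zf$ is large.

**Corollary 7** *Let $k\ge1$, $0<\theta\le1$ and $a=10k/\theta^2$. Let $w=-a+t(1\pm i\theta)$ with $t\ge0$. If $g\in\mathcal P_k$ and $\|g\|,\|f\|_\infty\le1$, then*

$$\|g\,(L-w)^{-1}f\|\le\sqrt2\,\theta/k .$$

**Proof:** We treat the upper sign; the other is symmetric. For $r>0$ put $z_r=e^{-r(\theta+i)}$. Integrating the derivative of $z_r$ gives $|1-z_r|\le\sqrt2(1-e^{-\theta r})/\theta$. Hence

$$\beta(z_r)\le\frac2{\theta^2}\tanh\frac{\theta r}2\le\frac r\theta,\qquad\kappa(z_r)^{k/2}\le e^{9kr/\theta}.$$

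Since $\operatorname{Re}((\theta+i)w)=-10k/\theta$, we can check on each $f_j$ that

$$(L-w)^{-1}f=(\theta+i)\int_0^\infty e^{r(\theta+i)w}\,T_{z_r}f\,dr .$$

By Theorem 6, the required norm is at most $\sqrt2\int_0^\infty e^{-kr/\theta}dr$. ■

### 3.2 Approximation of the function class

For $k\ge1$ and $0<\delta<1$, let $\ell\ge2$ be the least integer such that

$$2^\ell\ge50N/\delta,\qquad\text{where }N:=10k\ell^2+\lceil50k/\delta^2\rceil.\tag{2}$$

Then $\ell=O(\log(2k/\delta))$. Define

$$K(k,\delta):=3\ell N+k=O\!\left(\frac k{\delta^2}\log\frac{2k}\delta+k\log^3\frac{2k}\delta\right).\tag{3}$$

**Theorem 8** *There is an operator $\Pi=u(L)$, with $u$ real, $u(0)=1$ and $u(j)=0$ for $j>K(k,\delta)-k$, such that*

$$\|g\,\Pi f-\Pi(gf)\|\le\delta\,\|g\|\,\|f\|_\infty$$

*for all $g\in\mathcal P_k$ and all bounded Hilbert-valued $f$.*

**Proof:** Normalize $\|g\|=\|f\|_\infty=1$. For a multiplier $h$, write $[h]:=\|g\,h(L)f-h(L)(gf)\|$. This is a seminorm in $h$. Since $\|gf\|\le1$,

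$$[h]\le\|g\,h(L)f\|+\sup_j|h(j)|.\tag{4}$$

Put $\theta=1/\ell$ and $a=10k\ell^2\le N$, and define

$$\gamma(w)=\exp\left(-\Big(\frac{w+a}{\ell N}\Big)^{\ell}\right),\qquad h(j)=e^{-j/N}\gamma(j)\,\mathbf 1[j\le3\ell N].$$

We have $h(0)\ge\exp(-\ell^{-\ell})\ge1/2$. It therefore suffices to prove $[h]\le\delta/2$ and take $u=h/h(0)$. Write $h=h_1-h_2-h_3$, where

$$h_1(j)=e^{-j/N},\quad h_2(j)=e^{-j/N}(1-\gamma(j)),\quad h_3(j)=e^{-j/N}\gamma(j)\,\mathbf 1[j>3\ell N].$$

*The first term.* The operator $h_1(L)$ is ordinary noise, so its commutator equals $\mathbf E[(g(\mathbf x)-g(\mathbf x'))f(\mathbf x')\mid\mathbf x]$. By Jensen's inequality,

$$[h_1]^2\le\mathbf E(g(\mathbf x)-g(\mathbf x'))^2=2\sum_{j\le k}(1-e^{-j/N})\|g_j\|^2\le\frac{2k}N\le\frac{\delta^2}{25}.$$

*The second term.* Consider the sector $\Omega=\{w:|\operatorname{Im}w|\le\theta(\operatorname{Re}w+a)\}$. For $w\in\Omega$, put $t=\operatorname{Re}w+a$. The argument of $(w+a)^\ell$ lies in $[-1,1]$, and its modulus is at most $(1+\theta^2)^{\ell/2}t^\ell\le2t^\ell$. Using $a\le N$ and the inequality $|1-e^{-y}|\le|y|$ for $\operatorname{Re}y\ge0$, we obtain

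$$|h_2(w)|\le6\,e^{-t/N}\Big(\frac t{\ell N}\Big)^\ell .\tag{5}$$

The right side has maximum $6e^{-\ell}$. Its integral over $t\ge0$ is $6N\ell!/\ell^\ell\le12N2^{-\ell}$.

The function $h_2$ is entire and decays exponentially in $\Omega$, whose interior contains every $j\ge0$. Cauchy's formula gives

$$h_2(L)f=\frac1{2\pi i}\int_{\partial\Omega}h_2(w)(w-L)^{-1}f\,dw .$$

The boundary consists of the two rays of Corollary 7, on which $|dw|\le\sqrt2\,dt$. Thus

$$\|g\,h_2(L)f\|\le\frac{2\sqrt2}{2\pi}\cdot\frac{\sqrt2\,\theta}k\cdot12N2^{-\ell}\le8N2^{-\ell}.$$

By (4), $[h_2]\le14N2^{-\ell}$.

*The third term.* On the circle $|z|=1/2$ we have $\kappa(z)\le52$. Cauchy's coefficient estimate for $g\,T_zf=\sum_jz^jgf_j$, together with Theorem 6, gives $\|gf_j\|\le2^j8^k$.

By (2) and $(3/2)^\ell\ge\ell$, we have $3^{\ell-1}\ge4\ell N$. For $j>3\ell N$ it follows that

$$\Big(\frac j{\ell N}\Big)^\ell\ge\frac{3^{\ell-1}j}{\ell N}\ge4j,$$

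and so $h_3(j)\le e^{-4j}$. Such $j$ also exceed $k$. Therefore

$$[h_3]\le\sum_{j>3\ell N}e^{-4j}(16^j+1)\le\sum_{j>3\ell N}2\cdot3^{-j}\le2^{-\ell}.$$

Adding the three estimates and using (2) gives $[h]\le\delta/5+15N2^{-\ell}\le\delta/2$. ■

The operator $\Pi$ is built from $\mu$ alone. The next theorem shows that it works under every dominated distribution.

**Theorem 9** *Let $\psi:\mathbb R\to\mathbb R$ be differentiable. Suppose that, for some $b>0$, we have $|\psi|\le b$, $|\psi'|\le1$, and $\psi'$ is $(1/b)$-Lipschitz. If $g\in\mathcal G_{k,B}(\mu)$ and $\nu$ is $(K(k,\delta),\Lambda)$-dominated by $\mu$, then*

$$\Big(\mathbf E_\nu\big|\psi(g)-\Pi[\psi(g)]\big|^2\Big)^{1/2}\le3\delta B\sqrt\Lambda .$$

**Proof:** Replacing $g$ by $g/b$ and $\psi$ by $\psi(b\,\cdot)/b$ reduces the claim to $b=1$. Define the divided difference

$$D_t(r)=\int_0^1\psi'(t+\lambda(r-t))\,d\lambda,\qquad\text{so that}\quad\psi(t)-\psi(r)=(t-r)D_t(r).$$

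The function $D_t$ is $\frac12$-Lipschitz, and $D_t'(r)=(D_t(r)-\psi'(r))/(t-r)$ for $r\ne t$. Hence both $|D_t(r)|$ and $|D_t'(r)|$ are at most $\min(1,2/|t-r|)$. In the Sobolev space $H$ of Appendix A, this gives $|D_t|^2\le16$ for every $t$.

Let $\rho_r$ be the reproducing kernel of $H$, and put

$$f(\mathbf x)=\rho_{g(\mathbf x)},\qquad C=g\,\Pi f-\Pi(gf).$$

Then $\|f\|_\infty^2=1/2$. Let $\pi(\mathbf x,\mathbf x')$ be the matrix of $\Pi$. Its rows sum to one because $u(0)=1$. At every point $\mathbf x$,

$$\begin{aligned}\psi(g(\mathbf x))-\Pi[\psi(g)](\mathbf x)&=\sum_{\mathbf x'}\pi(\mathbf x,\mathbf x')\,\big(g(\mathbf x)-g(\mathbf x')\big)\,\langle f(\mathbf x'),D_{g(\mathbf x)}\rangle\\&=\langle C(\mathbf x),D_{g(\mathbf x)}\rangle .\end{aligned}$$

The squared error is therefore at most $16|C(\mathbf x)|^2$. Each coordinate of $C$ in an orthonormal basis has degree at most $K(k,\delta)$. Domination and Theorem 8 give

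$$16\,\mathbf E_\nu|C|^2\le16\Lambda\|C\|^2\le8\Lambda\delta^2B^2.\qquad■$$

**Theorem 10** *For $k\ge1$, $\Lambda\ge1$ and $0<\varepsilon<1$, there is an integer*

$$K=O\!\left(\frac{k\Lambda}{\varepsilon^2}\log^3\frac{2k\Lambda}\varepsilon\right)$$

*with the following property. For every $g\in\mathcal G_{k,1}(\mu)$ and every 1-Lipschitz $\phi$, there is a $q\in\mathcal P_K$ such that $\mathbf E_\nu|\phi(g)-q|\le\varepsilon$ for all $\nu$ that are $(K,\Lambda)$-dominated by $\mu$.*

**Proof:** Put $J=\lceil\log_2(4\Lambda/\varepsilon^2)\rceil$, $\delta=\varepsilon/(12J\sqrt\Lambda)$ and $K=K(k,\delta)$. The bound on $K$ follows from (3).

For $0\le j\le J$, let $b_j=2^{j-1}\varepsilon$, and let $\phi_j(t)$ be the average of $\phi$ over $[t-b_j,t+b_j]$. Then $|\phi_j-\phi|\le b_j/2$, $|\phi_j'|\le1$, and $\phi_j'$ is $(1/b_j)$-Lipschitz. Hence $\psi_j=(\phi_j-\phi_{j+1})/2$ satisfies the assumptions of Theorem 9 with $b=b_j$. Moreover, $\phi_0=\phi_J+2\sum_{j<J}\psi_j$. Take

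$$q=\phi_J(0)+\phi_J'(0)\,g+2\sum_{j<J}\Pi[\psi_j(g)].$$

The function $\phi_J(t)$ differs from its tangent at zero by at most $t^2/(2b_J)$. Since $\mathbf E_\nu g^2\le\Lambda$ and $b_J\ge2\Lambda/\varepsilon$,

$$\mathbf E_\nu|\phi(g)-q|\le\frac{b_0}2+\frac{\mathbf E_\nu g^2}{2b_J}+6J\delta\sqrt\Lambda\le\frac\varepsilon4+\frac\varepsilon4+\frac\varepsilon2.\qquad■$$

### 3.3 Relation to limited independence

**Corollary 11** *There is an integer $K'=O(k\varepsilon^{-2}\log^3(2k/\varepsilon))$ with the following property. If $\nu$ agrees with $\mu$ on every set of at most $K'$ coordinates, then for all $g\in\mathcal P_k$ and all 1-Lipschitz $\phi$,*

$$|\mathbf E_\nu\phi(g)-\mathbf E_\mu\phi(g)|\le\varepsilon\sqrt{\operatorname{Var}_\mu g}.$$

**Proof:** Center and rescale $g$. Apply Theorem 10 with $\Lambda=1$ and accuracy $\varepsilon/2$, and put $K'=2K$. Both $\nu$ and $\mu$ are $(K,1)$-dominated by $\mu$, and $\mathbf E_\nu q=\mathbf E_\mu q$. ■

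For the uniform distribution on $\{\pm1\}^m$, such a $\nu$ can be sampled with $O(K'\log m)$ random bits [1]. This is the seed length stated in the introduction. The next lemma shows that the order $k/\varepsilon^2$ is necessary in both Theorem 10 and Corollary 11.

**Lemma 12** *Let $\mu$ be uniform on $\{\pm1\}^{rk}$. There are $g\in\mathcal G_{k,1}(\mu)$, a 1-Lipschitz $\phi$ and an $(rk-1)$-wise uniform $\nu$ such that $\mathbf E_\mu\phi(g)-\mathbf E_\nu\phi(g)=r^{-1/2}$. Moreover, $\mathbf E_\mu|\phi(g)-q|\ge r^{-1/2}$ for all $q\in\mathcal P_{rk-1}$.*

**Proof:** Split the coordinates into $r$ blocks of size $k$. Let $g$ be the sum of the block products divided by $\sqrt r$, and let $\chi=\prod_ix_i$. Let $\phi$ be the distance to the set $(r+4\mathbb Z)/\sqrt r$. Then $\phi(g)=(1-\chi)/\sqrt r$. For the first claim, take $\nu$ uniform on $\{\chi=1\}$. The second holds because $\chi$ is orthogonal to $\mathcal P_{rk-1}$. ■

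The upper bounds also hold for real inputs with a Gaussian reference distribution.

**Theorem 13** *Theorems 8–10 hold when $\mu$ is a nondegenerate Gaussian distribution on $\mathbb R^m$ and $\mathcal P_k$ is the space of polynomials of degree at most $k$. Corollary 11 holds when $\nu$ has the same moments as $\mu$ up to order $K'$.*

**Proof:** After an affine change of variables, $\mu$ is standard. Let $f_j$ now be the Hermite component of degree $j$, and define $T_z$ and $u(L)$ accordingly.

We first check Theorem 6. Its proof applies to products of arbitrary probability spaces. Write $\mathbf x=r^{-1/2}(\mathbf y_1+\dots+\mathbf y_r)$ with independent standard Gaussian vectors, and let $T_z^{(r)}$ be the product noise operator in these $r$ variables. A polynomial $g$ of degree $k$ is a sum of functions of at most $k$ of them. So the inequality holds for $T_z^{(r)}$.

A Hermite polynomial of degree $j$ has the fraction $r(r-1)\cdots(r-j+1)/r^j$ of its squared norm in its $j$th Hoeffding level. This fraction tends to one. Both noise operators are $L_2$ contractions, so by density $\|T_z^{(r)}f-T_zf\|\to0$. For each $c>0$,

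$$\|\min(|g|,c)\,T_zf\|\le\kappa(z)^{k/2}\|g\|\|f\|_\infty+c\,\|T_z^{(r)}f-T_zf\|.$$

Letting $r\to\infty$ and then $c\to\infty$ proves Theorem 6.

The remaining proofs carry over. For $z\in[0,1]$, the pair $(\mathbf x,\mathbf x')$ is Gaussian with correlation $z$. The operator $\Pi$ has a polynomial kernel, so the pointwise identity in Theorem 9 holds on all of $\mathbb R^m$, with an integral in place of the sum. ■

## 4 Generalization bounds

Let $(\mathbf x_i,y_i)_{i=1}^n$ be independent draws from a distribution $\mathcal D$ on $\mathcal X\times\{\pm1\}$. Nothing is assumed about the labels. We use the regression algorithm of [12].

**Definition 14** *Let $\hat q$ minimize $\sum_i|y_i-q(\mathbf x_i)|$ over $q\in\mathcal P_K$. The classifier $\hat c_K$ is $\operatorname{sign}(\hat q-t)$, where $t\in[-1,1]$ minimizes the training error.*

Finding $\hat q$ is a linear program of size polynomial in $n$ and $(ms+1)^K$. It requires no knowledge of $\mu$.

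**Theorem 15** *Fix $k,B,\Lambda\ge1$ and $\varepsilon,\eta\in(0,1)$. Let $K=K\big(k,\varepsilon/(3B\sqrt\Lambda)\big)$ and $d=\dim\mathcal P_K$. There is an absolute constant $c$ for which the following hold.*

*(i) For every $\mathcal D$, with probability at least $1-\eta$,*

$$\Pr_{\mathcal D}[y\ne\hat c_K(\mathbf x)]\le\frac1n\sum_{i=1}^n\mathbf 1[y_ig(\mathbf x_i)<1]+\varepsilon+c\sqrt{\frac{d+\ln(1/\eta)}n}$$

*simultaneously for all product distributions $\mu$ that $(K,\Lambda)$-dominate the empirical distribution of the $\mathbf x_i$, and all $g\in\mathcal G_{k,B}(\mu)$.*

*(ii) If the input distribution of $\mathcal D$ is $(K,\Lambda)$-dominated by a product distribution $\mu$, then*

$$\mathbf E\,\Pr_{\mathcal D}[y\ne\hat c_K(\mathbf x)]\le\inf_{g\in\mathcal G_{k,B}(\mu)}\Pr_{\mathcal D}[yg(\mathbf x)<1]+\varepsilon+c\sqrt{\frac dn}.$$

*Both statements also hold in the Gaussian setting of Theorem 13.*

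**Proof:** Let $\psi(t)=t-t|t|/2$ for $|t|\le1$, and $\psi(t)=\operatorname{sign}(t)/2$ otherwise. This function satisfies the assumptions of Theorem 9 with $b=1$. It also satisfies

$$\tfrac12|y-2\psi(t)|\le\mathbf 1[yt<1]\qquad\text{for }y\in\{\pm1\}.$$

A threshold drawn uniformly from $[-1,1]$ misclassifies example $i$ with probability at most $|y_i-\hat q(\mathbf x_i)|/2$. The best threshold does at least as well on the sample as this random one. Comparing $\hat q$ with $2\Pi[\psi(g)]\in\mathcal P_K$, we find that the training error of $\hat c_K$ is at most

$$\frac1n\sum_{i=1}^n\mathbf 1[y_ig(\mathbf x_i)<1]+\frac1n\sum_{i=1}^n\big|\psi(g(\mathbf x_i))-\Pi[\psi(g)](\mathbf x_i)\big|.\tag{6}$$

In case (i), Theorem 9 applied to the empirical distribution bounds the second term of (6) by $\varepsilon$. In case (ii), it bounds the expectation of that term by $\varepsilon$ for each fixed $g$. Finally, $\hat c_K$ is the sign of a member of the $d$-dimensional space $\mathcal P_K$. Appendix B completes both parts. ■

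The bound counts margin violations, however large they are, where the bound of [18] adds up their slacks. With $n=O((d+\ln(1/\eta))/\varepsilon^2)$ examples, the excess over the margin error is at most $2\varepsilon$.

The dimension $d$ is at most $(ms+1)^k$, the bound on the number of original features, raised to the power $O(\Lambda B^2\varepsilon^{-2}\log^3(2k\Lambda B/\varepsilon))$. This power depends on the relative margin $1/B$ and only polylogarithmically on the degree of the kernel. The absolute margin does not enter. For a given $\mu$, the hypothesis of part (i) is one eigenvalue condition on the unlabeled sample, so the user can verify that the guarantee applies.

## A A reproducing kernel

Let $H$ be the Sobolev space of functions on $\mathbb R$ with inner product $\langle F,G\rangle=\int(F\bar G+F'\bar G')$. Put $\rho_r(t)=\frac12e^{-|t-r|}$. Integration by parts gives $\langle F,\rho_r\rangle=F(r)$. In particular $|\rho_r|^2=1/2$, and $\langle\rho_r,F\rangle=F(r)$ for real $F$.

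## B Uniform convergence for linear classifiers

**Theorem 16** *Let $V$ be a $d$-dimensional space of real functions, with $d\ge1$. With probability at least $1-\eta$ over $n$ independent examples, the training error and the true error of $\operatorname{sign}(q)$ differ by at most $c\sqrt{(d+\ln(1/\eta))/n}$ for all $q\in V$. The expectation of the largest difference is at most $c\sqrt{d/n}$. Here $c$ is an absolute constant.*

This is the uniform convergence theorem for classes of VC dimension at most $d$; see [2].
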